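# The Helly Number of Convex Feasibility Problems on Manifolds of Non-negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many constraints it can take to make a convex feasibility problem infeasible on a complete non-compact Riemannian manifold of non-negative sectional curvature. A set is called convex if it contains every geodesic segment with endpoints in it. Let $\ell$ be the dimension of the space of parallel normal vector fields along a soul. We prove that every finite family of closed convex sets without a common point has at most $\ell+1$ members without a common point, and that this number is optimal on every such manifold. The upper bound applies in particular to systems of convex inequalities. It is optimal for them if the soul, or a parallel copy of it, is the set of minimizers of a convex function. We also show that the subgradient algorithms of Bento and Melo never leave a fiber of the Sharafutdinov retraction, and that they can be run inside a fixed submanifold of dimension $\ell$.

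**Key words:** Feasibility problem, Helly number, Soul, Totally convex set, Subgradient algorithm.

## 1 Introduction

Let $M$ be a connected, complete, non-compact Riemannian manifold of dimension $n$ and sectional curvature $K\ge0$. We call a subset of $M$ *convex* if it contains every geodesic segment, minimal or not, whose endpoints it contains. Such sets are also called totally convex, and they include the sublevel sets of convex functions. Given closed convex sets $C_1,\dots,C_m$, the convex feasibility problem asks for a point of
$$C=C_1\cap\dots\cap C_m .$$

Bento and Melo [1] solved this problem by cyclic subgradient steps when $C_i=\{f_i\le0\}$ with $f_i:M\to\mathbb R$ convex. Their method was extended to curvature bounded below in [2], and its linear convergence was studied in [3]. These results assume that $C\neq\emptyset$. We ask what the geometry of $M$ says about that assumption:

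*How many constraints must be examined together to decide whether $C$ is empty?*

The *Helly number* of $M$ is the least $h\ge1$ such that every finite family of closed convex sets with empty intersection has a subfamily of at most $h$ members with empty intersection. It equals $n+1$ on $\mathbb R^n$ and on Hadamard manifolds [4]. Ivanov [5] proved a dimension bound for uniquely geodesic spaces, and Rusciano [6] applied Helly's theorem to Riemannian optimization. The manifolds of [1] need be neither uniquely geodesic nor contractible. We prove that for each of them
$$h=\ell+1,$$
where $\ell$ is the dimension of the space of parallel normal vector fields along a soul $S$ of $M$. For example, for any complete metric with $K\ge0$ on the tangent bundle of the $2$-sphere, all non-empty closed convex sets have a point in common.

We build on the structure theory of Cheeger and Gromoll [7], Sharafutdinov [8, 9], Perelman [10] and Wilking [11]. The closest earlier result is that of Yim [12]: the parallel copies of $S$ are parametrized by a totally geodesic submanifold $N$ diffeomorphic to $\mathbb R^\ell$, and they include all souls. Two further facts are needed, and to our knowledge both are new.

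The first is that *every* non-empty closed convex set contains one of these copies. The classical comparison of two souls [9, 12] uses a distance non-increasing retraction onto each of them, and no such retraction is given for an arbitrary convex set. We use curve shortening and a degree argument instead. The second is that thin tubes around the copies close to $S$ are convex in the global sense above. Local convexity of thin tubes around $S$ is due to Guijarro [13]; we must also exclude geodesics that return after an arbitrarily long time.

Section 2 collects the structure theory. Section 3 proves the first fact. Section 4 proves the second and computes the Helly number. Section 5 treats the algorithms of [1].

## 2 Preliminaries on Riemannian geometry

We write $d$ for the distance and $\|\cdot\|$ for the norm of the Riemannian metric.

**Theorem 2.1** ([7]; see also [14]).

*(a) Busemann functions of rays are convex. Their supremum $b$, over the rays from a given point, is a convex function with compact sublevel sets.*

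*(b) A non-empty compact convex set $A$ is a topological manifold, possibly with boundary, whose interior is smooth and totally geodesic. The inclusion $A\subset M$ is a homotopy equivalence.*

*(c) If $\partial A\ne\emptyset$, then $-d(\cdot,\partial A)$ is convex on $A$, and its minimizers form a convex set of smaller dimension.*

By intersecting with a sublevel set of $b$ and iterating (c), we see that every non-empty closed convex set contains a compact convex submanifold without boundary. Starting from the set of minimizers of $b$ gives a *soul* $S$, which we fix.

If a geodesic $\gamma:[0,\infty)\to M$ starts on $S$ and is not contained in $S$, then
$$b(\gamma(t))\to+\infty. \tag{1}$$
Indeed, otherwise the convex function $b\circ\gamma$ is non-increasing, so $\gamma$ stays among the minimizers of $b$. The same reasoning applies in turn to each function from (c), and places $\gamma$ in $S$.

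**Theorem 2.2** ([8, 10, 11]). *There is a retraction $P:M\to S$ which is a smooth Riemannian submersion. Call the set of points that can be reached from $x$ by piecewise horizontal curves the dual leaf of $x$.*

*(a) Some diffeomorphism from the normal bundle $\nu S$ onto $M$ carries the bundle projection to $P$, and the horizontal distribution of the normal connection to that of $P$.*

*(b) Dual leaves are immersed submanifolds. A geodesic orthogonal to a dual leaf at one point is orthogonal to all the dual leaves it meets. In particular, it stays in one fiber of $P$.*

*(c) If $X\in T_xM$ is horizontal and $v\in T_xM$ is orthogonal to the dual leaf, then $\exp_x$ is a totally geodesic isometric immersion on the span of $X$ and $v$.*

We identify $M$ with $\nu S$ by (a), which is [11, Corollary 7]. The soul is horizontal, so it becomes a parallel section. After subtracting this section we may assume that $S$ is the zero section. We write $|\cdot|$ for the Euclidean norm on the fibers.

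Fix $o\in S$ and put $F=\nu_oS$. Let $\mathcal U$ be the closure of the set of linear isometries $u:F\to\nu_qS$, $q\in S$, given by parallel transport along broken geodesics from $o$. The set $\mathcal U$ is compact and is invariant under parallel transport along smooth curves. The horizontal curves of $M$ are the curves $u(t)y$, with $u(t)\in\mathcal U$ parallel and $y\in F$ constant.

The elements of $\mathcal U$ with $q=o$ form a compact group $H$, the closure of the normal holonomy group. Put
$$N=\{a\in F: ha=a\text{ for all }h\in H\},\qquad S_a=\{ua:u\in\mathcal U\}\quad(a\in N).$$
The sets $S_a$ are the parallel sections, so $\dim N=\ell$. We call them the *parallel copies* of $S=S_0$. Each is a dual leaf whose tangent spaces are the horizontal spaces, and so each is totally geodesic.

Horizontal geodesics are bounded, because $|\cdot|$ is constant along them. A convex function $f:M\to\mathbb R$ is therefore constant along them, which gives
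$$f(uy)=f(y),\qquad u\in\mathcal U,\ y\in F. \tag{2}$$

**Lemma 2.1.** *Let $a\in N$ and regard $w\in F$ as a vertical vector at $a$. The geodesic $Y(t)=\exp_a(tw)$ stays in $F$, and $uY$ is a geodesic of the same speed for every $u\in\mathcal U$. If $u(\lambda)\in\mathcal U$ is parallel along a geodesic $c$ of $S$, then*
$$\Psi(\lambda,t)=u(\lambda)Y(t)$$
*maps straight lines to geodesics, and $\partial_\lambda\Psi$, $\partial_t\Psi$ are parallel along $\Psi$.*

*Proof.* The first claim follows from Theorem 2.2(b). Suppose that $u(0)Y$ is a geodesic, as it is when $u(0)$ is the identity. Let $v$ be its initial velocity and $X$ the horizontal lift of $c'(0)$ at $u(0)a$. By Theorem 2.2(c), the map $\Phi(\lambda,t)=\exp(\lambda X+tv)$ has the properties claimed for $\Psi$.

The field $\partial_t\Phi(\lambda,0)$ is parallel along a geodesic of $S_a$, so it remains normal to $S_a$. Theorem 2.2(b) gives $P\Phi(\lambda,t)=c(\lambda)$. The curves $\Phi(\cdot,t)$ have the same speed as $c$ and are therefore horizontal. Hence $\Phi=\Psi$, and each $u(\lambda)Y$ is a geodesic of the same speed as $u(0)Y$. Induction along broken geodesics and continuity extend this to all of $\mathcal U$. The argument then applies to every $u(0)$. □

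The next statement is part of Yim's theorem [12].

**Corollary 2.1.** *The subspace $N\cong\mathbb R^\ell$ is a complete totally geodesic submanifold of $M$. For $a\in N$, the group $H$ acts isometrically on $T_aF$, and $h\exp_a w=\exp_a(hw)$ for $h\in H$, $w\in F$.*

*Proof.* The second assertion is Lemma 2.1 with $u=h$. It shows that $\exp_a(tw)\in N$ whenever $w\in N$. □

## 3 Convex submanifolds without boundary

In this section $\Sigma$ is any non-empty compact convex submanifold of $M$ without boundary. We show that it is a parallel copy of the soul.

We use a standard consequence of the homotopy invariance of critical groups [15, Chapter 8]. Suppose that a smooth one-parameter family of functions has a smooth branch of critical points, and no other critical points in a fixed neighborhood of the branch. Then the Morse index is the same at any two parameters where the critical point is non-degenerate.

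**Lemma 3.1.** *If $v$ is tangent and $\xi$ is normal to $\Sigma$, then $R(\xi,v)v=0$.*

*Proof.* Let $\gamma:\mathbb R\to\Sigma$ be a normalized geodesic. The non-negative symmetric operator $R(\cdot,\gamma')\gamma'$ preserves the tangent and normal spaces of $\Sigma$, so the index form splits into a tangential and a normal part. Suppose that the operator does not annihilate some parallel normal field $\xi$ at time $0$. Then the index form on $[-r,r]$ is negative on $(1-|t|/r)\xi$ for large $r$.

After shifting the parameter, the Morse index theorem gives $t_0>0$ with the following property. The normal index form on $[0,t]$, with zero boundary values, is positive definite for $t<t_0$, and is non-degenerate of positive index for $t$ slightly larger than $t_0$.

For $t$ near $t_0$ and $\kappa\in\mathbb R$, define $\psi_t$ near $\gamma(t_0)$ in $\Sigma$ by
$$\psi_t(\exp_{\gamma(t)}w)=-t\langle\gamma'(t),w\rangle+\tfrac\kappa2\|w\|^2 .$$
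On paths $\sigma:[0,1]\to M$ with $\sigma(0)=\gamma(0)$ and $\sigma(1)\in\Sigma$ near $\gamma(t_0)$, consider
$$E_t(\sigma)=\tfrac12\int_0^1\|\sigma'\|^2+\psi_t(\sigma(1)).$$
As usual, we restrict to broken geodesics with a fixed fine subdivision, which preserves index and nullity. The path $\gamma_t(s)=\gamma(ts)$ is critical for $E_t$. Its Hessian is the direct sum of the normal index form above and a tangential form.

The kernel of the tangential form consists of the tangential Jacobi fields with $J(0)=0$ and $J'(1)+\kappa J(1)=0$. For $t=t_0$ and $J(0)=0$, write $J(1)=AJ'(0)$ and $J'(1)=BJ'(0)$. Since $A^{\mathsf T}B$ is symmetric and $\ker A\cap\ker B=0$, the complex matrix $B+iA$ is invertible. Thus $\det(B+\kappa A)$ is a non-zero polynomial in $\kappa$, and we fix a real $\kappa$ where it does not vanish. The tangential form is then non-degenerate, of constant index, for $t$ near $t_0$.

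Every critical point of $E_t$ is a geodesic with endpoints in $\Sigma$, so it lies in $\Sigma$. By the implicit function theorem applied to paths in $\Sigma$, the path $\gamma_t$ is the only critical point in a fixed neighborhood of $\gamma_{t_0}$. But it is non-degenerate, with different indices, on the two sides of $t_0$. This is a contradiction. □

Let $B\supset\Sigma$ be a compact convex set. Choose $\rho>0$ so that $10\rho$ is less than the injectivity and convexity radii of $M$ at the points of $B$. For an integer $T\ge3$, let $\mathcal P_T$ be the compact space of polygons $(x_0,\dots,x_T)\in B^{T+1}$ with $x_0,x_T\in\Sigma$ whose *mesh* $\max_i d(x_{i-1},x_i)$ is at most $3\rho$.

**Lemma 3.2.** *For each $\eta>0$ there is a homotopy of $\mathcal P_T$, starting at the identity, which fixes $x_0$ and $x_T$, never raises the mesh above its initial value, and ends with all vertices within $\eta$ of $\Sigma$.*

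*Proof.* We use Birkhoff's shortening map $\Theta$. It replaces each interior vertex of odd index by the midpoint of its neighbors, and then does the same for even indices. Moving the vertices along minimal geodesics joins $\Theta$ to the identity. Convexity of $B$ and of small balls shows that this homotopy stays in $B$ and does not raise the mesh. It remains to find an iterate of $\Theta$ that brings all polygons close to $\Sigma$.

The map $\Theta$ strictly decreases $\sum d^2(x_{i-1},x_i)$ unless the vertices are equally spaced along a geodesic. Every accumulation point of an orbit is therefore of this kind, and lies in $\Sigma$ by convexity.

By Lemma 3.1, normal Jacobi fields along geodesics of $\Sigma$ are affine in a parallel frame. Expanding the midpoint map $\mu$ at the nearest points of $\Sigma$, we obtain
$$d(\mu(x,x'),\Sigma)\le\tfrac12\big(d(x,\Sigma)+d(x',\Sigma)\big)+c\big(d^2(x,\Sigma)+d^2(x',\Sigma)\big)$$
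for $x,x'$ near $\Sigma$ with $d(x,x')\le6\rho$, where $c$ is a constant. Put $h_i=1+i(T-i)$, so that $\frac12(h_{i-1}+h_{i+1})=h_i-1$. For small $\alpha>0$ the estimate shows that the open set
$$V=\{d(x_i,\Sigma)<\alpha h_i\ \text{ for all } i\}\subset\mathcal P_T$$
is mapped into itself by $\Theta$. Choose such an $\alpha$ with $\alpha\max h_i<\eta$. Every orbit enters $V$, so the increasing open sets $\Theta^{-j}(V)$ cover $\mathcal P_T$. By compactness, one of them is all of $\mathcal P_T$. □

The next proof can be read as a pursuit in $S$. A polygon in $S$ is lifted to $M$, shortened, and projected back. A degree argument finds a polygon that runs directly away from its own shortened copy. The two end at the same point, so the copy can lose almost no ground at any step.

**Theorem 3.1.** *We have $\Sigma=S_a$ for some $a\in N$. Consequently, every non-empty closed convex subset of $M$ contains a parallel copy of the soul, and so meets $N$.*

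*Proof.* By Theorem 2.1(b), $P|_\Sigma:\Sigma\to S$ is a homotopy equivalence of closed manifolds. Thus $\dim\Sigma=\dim S$, and $P|_\Sigma$ has degree one modulo $2$. If $S$ is a point there is nothing to prove.

Otherwise, fix $x\in\Sigma$ and a normalized geodesic $c$ of $S$ with $c(0)=Px$. We claim that the horizontal lift of $c'(0)$ is tangent to $\Sigma$. This suffices: $\Sigma$ is then horizontal, and $P|_\Sigma$ is both a covering and a homotopy equivalence, so $\Sigma$ is a parallel section.

*Step 1: lifting polygons.* Let $r=\max_\Sigma|\cdot|$, and let $B$ be a sublevel set of $b$ containing $\{|\cdot|\le r\}$. Choose $\rho$ as above, with $10\rho$ also less than the injectivity radius of $S$. Put $q_0=c(0)$ and $q_1=c(\rho)$. Let $\Omega\subset S^{T-2}\times\Sigma$ be the open set of tuples
$$\omega=(q_2,\dots,q_{T-1},z)$$
such that $d(q_{i-1},q_i)<2\rho$ for $1\le i\le T$, where $q_T=Pz$.

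Transport a fixed $u_0\in\mathcal U$ over $q_0$ along the broken geodesic through the $q_i$, obtaining $u_i$ over $q_i$. Write $x=u_0y$ and $z=u_Ty'$, and set
$$x_i(\omega)=u_i\Big(y+\frac iT(y'-y)\Big).$$
Horizontal and vertical velocities are orthogonal, and $|y|,|y'|\le r$. Interpolating in the same way between consecutive vertices therefore gives
$$d^2(x_{i-1},x_i)\le d^2(q_{i-1},q_i)+L^2/T^2, \tag{3}$$
with $L$ independent of $T$ and $\omega$. For large $T$ these polygons belong to $\mathcal P_T$. Deform them by Lemma 3.2, with $\eta=1/T$, to $x_i(\omega,\theta)$, $0\le\theta\le1$, and put $p_i=Px_i(\omega,\theta)$. Then $p_0=q_0$ and $p_T=q_T$ for all $\theta$, and $p_i=q_i$ for $\theta=0$.

*Step 2: the pursuit equations.* For $p,q\in S$ with $0<d(p,q)<2\rho$, let $\mathcal A(p,q)$ be the point at distance $\rho$ beyond $q$ on the extension of the minimal geodesic from $p$ to $q$. Put $g_i=d(p_{i-1},q_i)$. Let $O\subset\Omega\times[0,1]$ be the open set where $\rho/2<g_i<2\rho$ for $1\le i<T$. On $O$ consider the equations
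$$q_{i+1}=\mathcal A(p_{i-1},q_i),\qquad 1\le i<T. \tag{4}$$

At a solution, $d(q_{i-1},q_i)=\rho$ for every $i$. By (3) and Lemma 3.2, the polygons $(x_i(\omega,\theta))$ and $(p_i)$ then have mesh at most $\rho'=(\rho^2+L^2/T^2)^{1/2}$. Since $d(p_{i-1},q_{i+1})=g_i+\rho$, we get
$$g_1=\rho,\qquad g_{i+1}\ge g_i-(\rho'-\rho),\qquad g_T=d(p_{T-1},p_T)\le\rho'.$$
Hence every solution satisfies
$$|g_i-\rho|\le T(\rho'-\rho)\le\frac{L^2}{2\rho T},\qquad 1\le i\le T. \tag{5}$$
For large $T$, the solutions thus form a compact subset of $O$.

*Step 3: existence of a solution.* For fixed $\theta$, (4) is a coincidence problem for two continuous maps into the product of $T-1$ copies of $S$, which has the same dimension as $\Omega$. By Step 2, its coincidence number modulo $2$ is independent of $\theta$.

For $\theta=0$, the first $T-2$ equations are triangular. They have the unique solution $q_i=c(i\rho)$, $i<T$, and it is transverse. The last equation becomes $Pz=c(T\rho)$. The coincidence number is therefore the degree of $P|_\Sigma$ modulo $2$, which is one. So (4) has a solution with $\theta=1$.

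*Step 4: the limit.* For this solution $q_2=c(2\rho)$. By (5), the vertex $x_1=x_1(\omega,1)$ satisfies
$$d(x_1,\Sigma)\le\frac1T,\qquad d(x,x_1)\le\rho',\qquad d(Px_1,c(2\rho))\le\rho+\frac{L^2}{2\rho T}.$$
Letting $T\to\infty$ gives $x'\in\Sigma$ with $d(x,x')\le\rho$ and $d(Px',c(2\rho))\le\rho$. Since $P$ does not increase distances, $Px'=c(\rho)$, and the minimal geodesic from $x$ to $x'$ is the horizontal lift of $c|_{[0,\rho]}$. It lies in $\Sigma$ by convexity, which proves the claim. □

## 4 The Helly number: upper bound and sharpness

The *nerve* of a family $C_1,\dots,C_m$ is the simplicial complex of index sets $I$ with $\bigcap_{i\in I}C_i\ne\emptyset$. A complex is *$\ell$-Leray* if the reduced rational homology of each induced subcomplex vanishes in all degrees at least $\ell$.

**Theorem 4.1.** *Let $C_1,\dots,C_m$ be closed convex subsets of $M$. Their nerve equals the nerve of the sets $C_i\cap N$, and it is $\ell$-Leray. If the sets have no common point, then at most $\ell+1$ of them have no common point.*

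*Proof.* Choose a sublevel set $B$ of $b$ that meets every non-empty intersection of members of the family. By Theorem 3.1, each such intersection meets $B\cap N$. Hence the sets $C_i$, the sets $C_i\cap N$ and the sets $D_i=C_i\cap B\cap N$ have the same nerve. If $\ell=0$, all non-empty $C_i$ contain the single point of $N$, and the theorem follows.

Let $\ell\ge1$. By Corollary 2.1, $N$ is complete, non-compact, contractible and non-negatively curved, and the non-empty intersections of the $D_i$ are compact convex subsets of $N$. They are contractible by Theorem 2.1(b). By Leray's theorem for finite closed covers, the nerve of any subfamily has the Čech cohomology of its union. That union is a compact subset of $\mathbb R^\ell$, so its cohomology vanishes in degrees at least $\ell$. The nerve is thus $\ell$-Leray.

A minimal subfamily with empty intersection and $j\ge2$ members has a $(j-2)$-sphere as its nerve. Therefore $j-2\le\ell-1$. □

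To prove sharpness we construct small convex sets. For $a\in N$ put $\varphi_a=d^2(\cdot,S_a)$. The case $a=a_0=0$ of the convexity assertion below is Guijarro's [13].

**Lemma 4.1.** *For each $a_0\in N$ there is a neighborhood $W$ of $S_{a_0}$ on which $\varphi_a$ is smooth and has non-negative Hessian, for all $a\in N$ near $a_0$. If $a,y\in N$ are near $a_0$, then $d(y,S_a)$ is the distance from $y$ to $a$ in $N$.*

*Proof.* For $a$ near $a_0$, the compact submanifolds $S_a$ have tubular neighborhoods of a common radius, on which $\varphi_a(x)$ is smooth in $(a,x)$. A short geodesic of $N$ from $a$ to $y$ is a geodesic of $M$ normal to $S_a$, which gives the last assertion.

In the notation of Lemma 2.1, for small $w$ the gradient of $\varphi_a$ at $\Psi(\lambda,1)$ is $2\partial_t\Psi(\lambda,1)$. This field is parallel in $\lambda$. Every horizontal vector near $S_a$ has the form $\partial_\lambda\Psi(0,1)$, so the horizontal space lies in the kernel of $\operatorname{Hess}\varphi_a$. On the vertical space, the Hessian is twice the metric when $a=a_0$ and $x\in S_{a_0}$. It stays positive definite there for nearby $(a,x)$. □

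**Lemma 4.2.** *For every neighborhood $W$ of $S$ there is a neighborhood $W'$ of $S$ such that each geodesic segment with endpoints in $W'$ lies in $W$.*

*Proof.* Write a geodesic as $\gamma(t)=u(t)y(t)$, with $u(t)\in\mathcal U$ parallel along $P\gamma$. Let $G_u(y)$ be the metric on $F$ obtained by pulling back the metric of $M$ under $u$. Then
$$\|\gamma'\|^2=\|(P\gamma)'\|^2+G_{u(t)}(y)(y',y').$$
Varying $y$ alone, and putting $p=G_{u(t)}(y)y'$, gives
$$y'=G_{u(t)}(y)^{-1}p,\qquad p'=\tfrac12(\partial_yG_{u(t)})(y)(y',y'). \tag{6}$$
This is a system $(y,p)'=Z(u(t),y,p)$. As $\mathcal U$ is compact, $Z$ is locally Lipschitz in $(y,p)$, uniformly in $u$.

For $w\in F$ let $Y_w(t)=\exp_o(tw)$ and $Q(u,t)=G_u(Y_w(t))Y_w'(t)$. We claim that $Q$ does not depend on $u$. Let $u(\lambda)$ be parallel along a geodesic of $S$. By Lemma 2.1, $t\mapsto u(\alpha(t-t_0))Y_w(t)$ is a geodesic for all real $\alpha$ and $t_0$. At $t=t_0$, the second equation of (6) reads
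$$\alpha\,\partial_\lambda Q+\partial_tQ=\tfrac12(\partial_yG_{u(0)})(Y_w)(Y_w',Y_w').$$
Since $\alpha$ is arbitrary, $\partial_\lambda Q=0$, and the claim follows by continuity. Thus $(Y_w,Q)$ solves (6) for every constant $u$, and hence for every curve $u(t)$ in $\mathcal U$.

Let $w$ range over the compact set where $|Q(u,0)|=1$. Choose $r>0$ with $\{|\cdot|\le r\}\subset W$, and let $\beta$ be the maximum of $b$ on this set. By (1), convexity of $b$ and compactness, there are $0<t_1<t_2$ such that, for all these $w$,
$$|Y_w|\le r/2\ \text{ on }[0,t_1],\qquad b(Y_w(t_2))>\beta+1 .$$
Since $S$ is convex, $Y_w(t)\neq0$ for $t>0$. Hence $|Y_w|$ has a uniform positive lower bound on $[t_1,t_2]$.

Now let $\gamma$ start in $W'=\{|\cdot|<\eta\}$, where $\eta<r$. If $p(0)=0$, then $\gamma$ is horizontal and stays in $W'$. Otherwise rescale its parameter so that $|p(0)|=1$, and choose $w$ with $Q(u,0)=p(0)$. Gronwall's inequality gives $|y-Y_w|\le c\eta$ on $[0,t_2]$ for small $\eta$, with $c$ independent of $\gamma$.

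So, if $\eta$ is small enough, $\gamma$ stays in $W$ on $[0,t_1]$ and avoids $W'$ on $[t_1,t_2]$. Moreover $b(\gamma(t_2))>\beta\ge b(\gamma(0))$ by (2). Convexity gives $b(\gamma(t))>\beta$ for all $t\ge t_2$, so $\gamma$ never returns to $W'$. □

For the statement about inequalities we use the following hypothesis.

**H.** *Some parallel copy $S_{a_0}$ of the soul is the set of minimizers of a convex function $M\to\mathbb R$.*

**Theorem 4.2.** *The nerve of any finite family of non-empty convex subsets of $\mathbb R^\ell$ is the nerve of a family of compact convex subsets of $M$ with non-empty interiors. Hence the Helly number of $M$ is exactly $\ell+1$. If* **H** *holds, the sets can be taken of the form $\{f_i\le0\}$ with $f_i:M\to\mathbb R$ convex.*

*Proof.* Take $a_0=0$ for the first assertion, and $a_0$ as in **H** for the last. Consider the tubes $\mathcal T(a,r)=\{\varphi_a\le r^2\}$ with $a$ near $a_0$ and $r>0$ small. For $a_0=0$ they are convex, by Lemmas 4.1 and 4.2.

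Under **H**, let $f\ge0$ be convex with zero set $S_{a_0}$. Take a closed tube $W_0\subset W$ around $S_{a_0}$ on which all the $\varphi_a$ under consideration are at most $1$. Since $f$ is non-decreasing along geodesics starting on $S_{a_0}$, there is $\Lambda>0$ with $\Lambda f-1>1$ outside the interior of $W_0$. Define
$$\tilde\varphi_a=\max\{\varphi_a,\Lambda f-1\}\ \text{ on }W_0,\qquad \tilde\varphi_a=\Lambda f-1\ \text{ elsewhere}.$$
This function is locally convex, hence convex. For $a$ near $a_0$ and small $r$ we have $\{\tilde\varphi_a\le r^2\}=\mathcal T(a,r)$. Finite intersections of such tubes are therefore sublevel sets of convex functions.

It remains to realize the given nerve by finite intersections of small tubes. For $\ell=0$, copies of one tube suffice. Otherwise identify $\mathbb R^\ell$ with the vector space $N$, using the Riemannian inner product at $a_0$. Choose a point in each non-empty intersection of the given sets. Replace each set by the convex hull $D_i$ of the chosen points it contains. The polytopes $D_i$ have the given nerve, and so do sufficiently small open neighborhoods $D_i^+$ of them.

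For each $i$ choose finitely many closed Euclidean balls, with centers $z_{ij}$ and radii $r_{ij}$, whose interiors contain $D_i$ and whose intersection lies in $D_i^+$. Both inclusions persist when the radii are changed slightly. Put
$$C_i=\bigcap_j\mathcal T(a_0+\varepsilon z_{ij},\,\varepsilon r_{ij}).$$
By Lemma 4.1, the ratio of $d(y,S_a)$ to the Euclidean distance from $y$ to $a$ tends to $1$ as $y,a\to a_0$ in $N$. So for small $\varepsilon>0$ the set $C_i$ has non-empty interior and
$$a_0+\varepsilon D_i\subset C_i\cap N\subset a_0+\varepsilon D_i^+ .$$
By Theorem 4.1, the $C_i$ have the required nerve.

For $\ell\ge1$, the facets of a simplex in $\mathbb R^\ell$ are $\ell+1$ sets without a common point, any $\ell$ of which meet. Together with Theorem 4.1, this gives the Helly number. □

**Remark 4.1.** Hypothesis **H** holds if $K>0$, since the soul is then a point and $M$ has a strictly convex exhaustion function [16]. It also holds if the normal exponential map of $S$ is a diffeomorphism, since $d(\cdot,S)$ is then the supremum of the Busemann functions of the normal rays. We do not know whether **H** always holds. So for real-valued convex inequalities we prove the bound $\ell+1$ on every $M$, but for $\ell\ge1$ we prove its optimality only under **H**.

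**Corollary 4.1.**

*(a) Any two non-empty closed convex sets meet if and only if $\ell=0$. In that case they all contain $S$, and every convex function is minimized at each point of $S$.*

*(b) If $m\ge2$ closed convex sets have no common point, but any $m-1$ of them do, then $M$ is diffeomorphic to a product $M'\times\mathbb R^{m-1}$. Moreover $m\le n-\dim S+1$, and equality forces $M$ to be isometric to $S\times N$.*

*(c) Consider $\ell+1$ non-empty finite families of closed convex sets. If every choice of one set from each family has a common point, then one of the families has a common point.*

*Proof.* Part (a) follows from Theorems 3.1 and 4.2. In (b), Theorem 4.1 gives $m-1\le\ell\le\dim F$, so $\nu S$ has a trivial summand of rank $m-1$. If $m-1=\dim F$, then $N=F$, and Lemma 2.1 shows that $G_u$ does not depend on $u$. The metric is then a product, as in the splitting theorem of [12, 17]. Part (c) holds for every family with $\ell$-Leray nerve, by Kalai and Meshulam [18]. □

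**Example 4.1.** Let $M$ be the quotient of $\mathbb R\times\mathbb R^j\times\mathbb R^{j'}$ by $(t,y,y')\mapsto(t+1,y,Ay')$, where $j+j'\geq1$ and $A$ is orthogonal with no non-zero fixed vector. The soul is a circle and $\ell=j$, so the Helly number is $j+1$ however large $j'$ is. In particular, the product metric on $S^1\times\mathbb R^2$ has Helly number $3$, and an arbitrarily small twist lowers it to $1$.

For any complete metric with $K\ge0$ on the tangent bundle of the $2$-sphere, the soul generates $H_2$ and has non-zero self-intersection. Its normal bundle has no nowhere vanishing section, so $\ell=0$. Every system of individually solvable convex inequalities is then solvable.

## 5 Subgradient algorithms and reduction result

Let $f_1,\dots,f_m:M\to\mathbb R$ be convex and assume that the system $f_i\le0$ is solvable. At iteration $k$, both algorithms of [1] examine the constraint $i=(k\bmod m)+1$. If it is satisfied, they set $x^{k+1}=x^k$. Otherwise they choose $s^k\in\partial f_i(x^k)$ and set
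$$x^{k+1}=\exp_{x^k}\Big(-\delta_k\,\frac{f_i(x^k)-f_i^*}{\|s^k\|^2}\,s^k\Big),\qquad 0<\delta\le\delta_k\le2-\delta .$$
Algorithm 1 takes $f_i^*=0$ and converges to a solution [1, Theorem 4.1]. Algorithm 2 takes $f_i^*<0$ such that the system $f_i\le f_i^*$ is solvable, and reaches a solution in finitely many steps [1, Theorem 5.1].

**Lemma 5.1.** *Let $f:M\to\mathbb R$ be convex. Every $s\in\partial f(x)$ is orthogonal to the dual leaf of $x$. If $x\in N$, the orthogonal projection of $s$ onto $T_xN$ also belongs to $\partial f(x)$.*

*Proof.* By (2), $f$ is constant along any smooth curve $\sigma$ in the dual leaf with $\sigma(0)=x$. The subgradient inequality gives $\langle s,\exp_x^{-1}\sigma(t)\rangle\le0$ for small $t$ of either sign. Hence $\langle s,\sigma'(0)\rangle=0$.

Let $x\in N$. Lemma 2.1 and (2) give $f(\exp_x(X+w))=f(\exp_xw)$ for $X$ horizontal and $w$ vertical. Thus $\partial f(x)$ consists of the vertical vectors $s$ such that
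$$f(\exp_xw)\ge f(x)+\langle s,w\rangle\qquad\text{for all vertical }w .$$
By Corollary 2.1 and (2), this closed convex set is invariant under the isometric action of $H$. It therefore contains the average of $s$ over $H$, which is the orthogonal projection of $s$ onto $T_xN$. □

**Theorem 5.1.** *Every sequence generated by Algorithm 1 or Algorithm 2 satisfies $Px^k=Px^0$ for all $k$, so the solution it finds lies in the fiber of the initial point. If $x^0\in N$, and each subgradient is either projected onto $T_{x^k}N$ or chosen of least norm, then the whole sequence and the solution lie in $N$.*

*Proof.* By Lemma 5.1, each step follows a geodesic orthogonal to a dual leaf. Such a geodesic stays in one fiber, by Theorem 2.2(b).

At a point of $N$, Lemma 5.1 shows that a projected subgradient is an admissible choice. It also shows that the subgradient of least norm is tangent to $N$. Since $N$ is closed and totally geodesic, the iterates and their limit lie in $N$. □

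## References

[1] Bento, G.C., Melo, J.G.: Subgradient method for convex feasibility on Riemannian manifolds, J. Optim. Theory Appl. **152**, 773-785 (2012)

[2] Wang, X.M., Li, C., Yao, J.C.: Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures, J. Optim. Theory Appl. **164**, 202-217 (2015)

[3] Wang, X.M., Li, C., Wang, J.H., Yao, J.C.: Linear convergence of subgradient algorithm for convex feasibility on Riemannian manifolds, SIAM J. Optim. **25**, 2334-2358 (2015)

[4] Ledyaev, Yu.S., Treiman, J.S., Zhu, Q.J.: Helly's intersection theorem on manifolds of nonpositive curvature, J. Convex Anal. **13**, 785-798 (2006)

[5] Ivanov, S.: On Helly's theorem in geodesic spaces, arXiv:1401.6654 (2014)

[6] Rusciano, A.: A Riemannian corollary of Helly's theorem, arXiv:1804.10738 (2018)

[7] Cheeger, J., Gromoll, D.: On the structure of complete manifolds of nonnegative curvature, Ann. of Math. **96**, 413-443 (1972)

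[8] Sharafutdinov, V.A.: The Pogorelov-Klingenberg theorem for manifolds homeomorphic to $\mathbb R^n$, Siberian Math. J. **18**, 649-657 (1977)

[9] Sharafutdinov, V.A.: Convex sets in a manifold of nonnegative curvature, Math. Notes **26**, 556-560 (1979)

[10] Perelman, G.: Proof of the soul conjecture of Cheeger and Gromoll, J. Differential Geom. **40**, 209-212 (1994)

[11] Wilking, B.: A duality theorem for Riemannian foliations in nonnegative sectional curvature, Geom. Funct. Anal. **17**, 1297-1320 (2007); numbering as in arXiv:math/0606190

[12] Yim, J.-W.: Space of souls in a complete open manifold of nonnegative curvature, J. Differential Geom. **32**, 429-455 (1990)

[13] Guijarro, L.: Improving the metric in an open manifold with nonnegative curvature, Proc. Amer. Math. Soc. **126**, 1541-1545 (1998)

[14] Bangert, V.: Totally convex sets in complete Riemannian manifolds, J. Differential Geom. **16**, 333-345 (1981)

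[15] Mawhin, J., Willem, M.: Critical Point Theory and Hamiltonian Systems, Springer, New York (1989)

[16] Greene, R.E., Wu, H.: $C^\infty$ convex functions and manifolds of positive curvature, Acta Math. **137**, 209-245 (1976)

[17] Strake, M.: A splitting theorem for open nonnegatively curved manifolds, Manuscripta Math. **61**, 315-325 (1988)

[18] Kalai, G., Meshulam, R.: A topological colorful Helly theorem, Adv. Math. **191**, 305-311 (2005)
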